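# Efficient estimation in any dimension for a pair of unit vectors generated by Brownian motion

Claude

*Autonomous unpublished manuscript*

We study parameter estimation for Kato's distribution $BS_d(\rho Q)$ of a pair of unit vectors, allowing the dimension $d$ and the dependence parameter $\rho$ to vary with the sample size $n$. The minimax risk for the orthogonal matrix $Q$ is determined, with its exact constant, whenever $Q$ can be estimated consistently and $n/d$ stays away from one. An explicit estimator attains this risk without knowing $\rho$. It takes values in the parameter space and is asymptotically normal. The Fisher information bound is attained if $n/d\to\infty$. If $n/d$ has a finite limit, the minimax risk is strictly larger, by a factor given by a generalized Marchenko–Pastur law.

## 1. Introduction

Pairs of unit vectors occur in both low and high dimensions. Wind directions recorded at two times of day are an example with $d=2$. Normalized embeddings of the same medical codes in two health care systems (Shi, Li and Cai (2021)) are an example with large $d$. In each case one wants to estimate an orthogonal matrix which aligns the two vectors.

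Kato (2009) obtained a model for such data, $BS_d(\rho Q)$, from the points at which Brownian motion first hits two concentric spheres. His main result on estimation, Theorem 4, states that for fixed $d$ and $\rho$ the moment estimator
$$\frac dn\sum_{i=1}^nU_iV_i' \tag{1.1}$$
of $\rho Q$ is unbiased, consistent and asymptotically normal. This estimator need not be a multiple of an orthogonal matrix, and it is not efficient. Maximum likelihood is treated there when $Q$ is known or $d=2$.

Related results are found in spherical regression. For fixed $d$, Chang (1986) and Chang and Ko (1995) derived the limit laws of least squares estimators and M-estimators of a rotation, and Rivest (1989) considered concentrated von Mises–Fisher errors. For growing $d$ and von Mises–Fisher errors, Shi, Li and Cai (2021) bounded the order of the least squares error. For a uniform design, their condition is that $d^2/n$ times the error variance tends to zero. Likelihood algorithms for the conditionals of Kato's model appear in Golzy and Markatou (2020) and Tsagris, Papastamoulis and Kato (2024). Exact minimax constants are known in some neighbouring Gaussian problems (Dicker (2016), Gao and Zhang (2021)).

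The purpose of this paper is to replace Kato's Theorem 4 by an exact optimality theorem in which $d$ may be proportional to $n$ and $\rho$ may approach either end of its range. To our knowledge, no such result is available for this model or for spherical regression in growing dimension. There are two main difficulties. The number of parameters, about $d^2/2$, may be far larger than $n$. In addition, the errors become Cauchy-like as $\rho\to1$, so each observation must be weighted according to the unknown size of its own error. We estimate these sizes from the difference of the two Gram matrices, whose law does not involve $Q$.

Section 2 describes the model and its Fisher information. Section 3 defines the estimator, states the results and compares them with existing ones. Auxiliary results and proofs are in Appendices A and B.

## 2. The model and its information

### 2.1. Definition and notation

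For $\|\eta\|<1$, the exit distribution $\mathrm{Exit}_d(\eta)$ has density $(1-\|\eta\|^2)/\|u-\eta\|^d$ with respect to the uniform law on $S^{d-1}$. Let $d\ge2$, $0<\rho<1$ and $Q\in O(d)$. We write $(U,V)\sim BS_d(\rho Q)$ if $V$ is uniform and $U|V\sim\mathrm{Exit}_d(\rho QV)$. The data are $n$ independent copies $(U_i,V_i)$. Put
$$a=1-\rho^2,\qquad b=a+\frac{4\rho^2}{d+2},\qquad s=\frac{a^2}{b}.$$
Since $\max\{a,4/(d+2)\}\le b\le1$,
$$a^2\le s\le\min(a,\,da^2). \tag{2.1}$$

For matrices, $\langle A,B\rangle=\operatorname{tr}A'B$ and $\|A\|^2=\langle A,A\rangle$. The operator norm is $\|A\|_{\rm op}$, and $\|A\|_4^4=\operatorname{tr}\{(A'A)^2\}$. The skew-symmetric matrices form the space $\mathfrak{so}(d)$. We denote by $\operatorname{pol}(M)$ the maximizer of $\langle O,M\rangle$ over $O\in O(d)$, chosen uniformly if it is not unique. Thus $M=\operatorname{pol}(M)H$ with $H$ positive semidefinite.

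### 2.2. A chord representation

Let $U\sim\mathrm{Exit}_d(\eta)$ with $\|\eta\|=\rho$. Write
$$U=\eta+r\omega,\qquad r>0,\quad\|\omega\|=1,\qquad \xi=\omega'\eta/\rho .$$
The chord through $\eta$ and $U$ is divided by $\eta$ into parts of lengths $r$ and $r_*$, where
$$rr_*=a,\qquad r_*-r=2\rho\xi .$$
The map $\omega\mapsto U$ has Jacobian $r^{d-1}/U'\omega$, and $U'\omega=(r+r_*)/2$. Hence $\omega$ has density $2r_*/(r+r_*)$ with respect to the uniform law. In other words, the chord has a uniform direction, and its endpoint at distance $r$ is chosen with probability $r_*/(r+r_*)$. This is Malmheden's theorem (see Agranovsky, Khavinson and Shapiro (2010)). In particular $1-\xi^2\sim\mathrm{Beta}((d-1)/2,1/2)$, which is Kato's pivotal statistic.

Averaging over the two endpoints gives
$$E(r^{-2}\mid\text{chord})=\frac{a+4\rho^2\xi^2}{a^2},\qquad Er^2=a,\qquad Er^4=a\Big(a+\frac{4\rho^2}d\Big). \tag{2.2}$$

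The ideal weight of an observation will be
$$W=s/r^2=r_*^2/b\le 2+(d+2)\xi^2 .$$
Each moment of $W$ is bounded uniformly in $d$ and $\rho$, and $EW\to1$ as $d\to\infty$. Suppose that $d\to\infty$ and $da\to\beta\in[0,\infty]$. Since $r_*=\rho\xi+(\rho^2\xi^2+a)^{1/2}$, the variable $W$ converges in law, with all moments, to
$$W_\beta=\frac{\{X+(X^2+\beta)^{1/2}\}^2}{\beta+4}\quad(\beta<\infty),\qquad W_\infty=1, \tag{2.3}$$
where $X$ has density $(2\pi)^{-1/2}e^{-x^2/2}\{1+x(x^2+\beta)^{-1/2}\}$. For example, $W_0\sim\chi_1^2$.

### 2.3. Fisher information

The score for $\eta$ is $d\omega/r-2\eta/a$. For uniform $\omega$ we have $E\{\omega\omega'(\omega'\eta)^2\}=(\rho^2I+2\eta\eta')/\{d(d+2)\}$. By (2.2), the information matrix is therefore
$$\frac ds\,I+\frac{4(d-2)}{(d+2)a^2}\,\eta\eta'. \tag{2.4}$$
In $BS_d(\rho Q)$, the information along the curve $Qe^{\theta A}$, $A\in\mathfrak{so}(d)$, is thus $\rho^2\|A\|^2/s$. The information for $\rho$ is
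$$I_\rho=\frac ds+\frac{4(d-2)\rho^2}{(d+2)a^2}\in\Big[\frac ds,\frac{2d}s\Big].$$
The latter is the information in the family of McCullagh (1989), to which the law of $U'QV$ belongs. The information bound for $E\|\hat Q-Q\|^2$ is
$$R_0=\frac{d(d-1)s}{2n\rho^2}.$$

## 3. Parameter estimation

### 3.1. Definition of the proposed estimator

Let $L=\log n\ge4$ and
$$G_{ij}=\sqrt d\,(U_i'U_j-V_i'V_j).$$
To explain the construction, put $t_i=\|U_i-QV_i\|$. If $d$ is large and $\rho$ is near one, $G_{ij}$ is nearly $N(0,t_i^2+t_j^2)$. An average of $\cos(G_{ij}/\sigma)$ over $j$ therefore reveals $t_i$ before $Q$ has been estimated. Gram matrices are a standard means of removing an unknown rotation in matching problems (see Niu, Schramm and Xu (2026)). Estimating a scale from an empirical characteristic function goes back at least to Press (1972).

Define
$$f(z)=\min\{(Lz-1)_+,\,1/\log(1/z)\}\quad(0<z<1),\qquad f(z)=(Lz-1)_+\quad\text{otherwise}.$$
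This function is $L^2$-Lipschitz, vanishes for $z\le1/L$, and is at least one for $z\ge1/2$. Let $P_k$ be the Gegenbauer polynomial of degree $k$ for $S^{d-1}$, normalized by $P_k(1)=1$.

**Step 1 (scale).** Let $\hat\sigma$ be the smallest $\sigma\in2^{\mathbb Z}$ such that at least nine tenths of the numbers $|G_{2j-1,2j}|$, $j\le n/2$, are at most $\sigma/2$.

**Step 2 (weights).** If $\hat\sigma>L^{-10}$, set $k=1$ and $\hat w_i=1$. Otherwise set $k=\lceil1/\hat\sigma\rceil$ and
$$\hat\varphi_i=\frac1{n-1}\sum_{j\ne i}\cos\frac{G_{ij}}{\hat\sigma},\qquad \hat w_i=f\bigg(\frac{\hat\varphi_i}{\max(1/4,\,n^{-1}\sum_j\hat\varphi_j)^{1/2}}\bigg).$$

**Step 3 (weighted fit).** Set
$$\tilde Q=\operatorname{pol}\Big(\sum_i\hat w_iU_iV_i'\Big),\qquad \tilde\rho=\Big\{\frac1n\sum_iP_k(U_i'\tilde QV_i)\Big\}_+^{1/k}.$$

**Step 4 (correction for small $d$).** If $(\log d)^2\le L$, take one Newton step from $\tilde\rho\tilde Q$, in the space of all $d\times d$ matrices, for the function
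$$\ell(B)=\frac1n\sum_i\{\log(1-\|BV_i\|^2)-d\log\|U_i-BV_i\|\}.$$
Call the result $B^*$, and set $Q^*=\operatorname{pol}(B^*)$ and $\rho^*=\langle Q^*,B^*\rangle/d$. If $(\log d)^2>L$, or if the step is undefined, set $(\rho^*,Q^*)=(\tilde\rho,\tilde Q)$.

**Step 5 (safeguard).** Eight times in succession, delete the pair of remaining indices with the largest $|G_{ij}|$. Let $\check Q=\operatorname{pol}(\sum U_iV_i')$, summed over the $n-16$ indices left, and let $\tau=\hat\sigma\exp(L^{3/2})$. Set $\hat Q=Q^*$ if $\|Q^*-\check Q\|\le\tau$, and $\hat Q=\check Q$ otherwise. Let $\hat\rho$ be the point of $[(1-\tau)_+,1]$ nearest to $\rho^*$.

The rounding in Step 1 and the single Newton step are devices of Le Cam (see van der Vaart (1998), Section 5.7). Step 5 serves only to control the mean squared error when $1-\rho$ is extremely small. Apart from three singular value decompositions, no numerical optimization is required.

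### 3.2. Lower bounds

Define the minimax risk
$$R^*=\inf_T\sup_{Q\in O(d)}E\|T-Q\|^2 .$$
The infimum is over all matrix-valued estimators, which may be randomized and may use the true value of $\rho$.

**Theorem 1.** *For all $n$, $d$ and $\rho$,*
$$R^*\ge R_0\Big\{1+\Big(\frac{ds}{2n\rho^2}\Big)^{1/2}\Big\}^{-2}\qquad\text{and}\qquad R^*\ge d-n .$$

See Appendix B for the proof. Since $\|Q\|^2=d$, consistent estimation means $R^*/d\to0$. Theorem 1 shows that this requires both $n\rho^2/(ds)\to\infty$ and $\liminf n/d\ge1$.

### 3.3. Minimax risk and asymptotic normality

For $1<\alpha<\infty$ and $0\le\beta\le\infty$, let $\mu$ be the probability measure whose Stieltjes transform $m(z)=\int(x-z)^{-1}\mu(dx)$ satisfies
$$\frac1{m(z)}=-z+E\frac{W_\beta}{1+W_\beta m(z)/\alpha},\qquad \operatorname{Im}z>0. \tag{3.1}$$
For $\alpha=\infty$, let $\mu$ be the point mass at one. Put
$$\Gamma=\iint\frac2{x+y}\,\mu(dx)\,\mu(dy).$$
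The proof below shows that $\Gamma$ is finite. For finite $\alpha$, the law $\mu$ has mean one and variance $EW_\beta^2/\alpha$. By Jensen's inequality, $\Gamma>1$ if $\alpha<\infty$, whereas $\Gamma=1$ if $\alpha=\infty$.

The following is our main result. Its proof is also in Appendix B.

**Theorem 2.** *Let $n\to\infty$, and let $d\ge2$, $\rho\in(0,1)$ and $Q\in O(d)$ depend on $n$ in such a way that*
$$n/d\to\alpha\in(1,\infty],\qquad n\rho^2/(ds)\to\infty .$$
*If $\alpha<\infty$, suppose also that $d(1-\rho^2)\to\beta\in[0,\infty]$. Then the following hold.*

(i) *The estimator $\hat Q$ is asymptotically minimax:*
$$R^*\sim E\|\hat Q-Q\|^2\sim\Gamma R_0=\Gamma\,\frac{d(d-1)}{2n}\,\frac{(d+2)(1-\rho^2)^2}{\rho^2\{d+2-(d-2)\rho^2\}} .$$

(ii) $E\|\hat\rho\hat Q-\rho Q\|^2\sim\Gamma\rho^2R_0+d/(nI_\rho)$.

(iii) *For every sequence $A\in\mathfrak{so}(d)$ with $\|A\|=1$,*
$$\Big(\frac{n\rho^2}{\Gamma s}\Big)^{1/2}\langle Q'\hat Q-I,A\rangle\xrightarrow{d}N(0,1).$$

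(iv) *If $d$ is fixed, then $\big(\rho\sqrt{n/s}\,(Q'\hat Q-I),\ \sqrt{nI_\rho}\,(\hat\rho-\rho)\big)$ converges in law to a standard normal vector in $\mathfrak{so}(d)\times\mathbb R$.*

The limits $\alpha$ and $\beta$ always exist along subsequences. By Theorem 1, the only consistent regime not covered by Theorem 2 is therefore $n/d\to1$, for which we do not determine the risk. There is no restriction on the speed at which $\rho\to1$.

### 3.4. Comparison with existing estimators

The mean squared error of (1.1) is exactly $d(d-\rho^2)/n$. For fixed $d$, the smaller risk in (ii) is the information bound for $\rho Q$. When $d=2$ it equals $2(1-\rho^2)^2/n$, in agreement with Kato's result for circular maximum likelihood. When $d\to\infty$, the risk in (ii) is equivalent to $\rho^2R^*$, so nothing is lost by not knowing $\rho$. The risk of (1.1) is then larger by the factor $2/(\Gamma s)$, which diverges as $\rho\to1$.

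Projecting (1.1) onto $O(d)$ gives the least squares estimator. By Lemma 1 below, for fixed $d$ and $\rho$ its asymptotic variance in each direction is $a/(n\rho^2)$. Its efficiency is thus
$$\frac sa=\frac{(d+2)(1-\rho^2)}{d+2-(d-2)\rho^2},$$
which is less than one and tends to zero as $\rho\to1$.

For fixed $d$ and $\rho$, efficient estimation also falls within classical likelihood and M-estimation theory. What Theorem 2 adds is that the information bound for $d(d-1)/2$ parameters is attained as soon as $n/d\to\infty$, and that $\Gamma$ is the exact loss when $n/d$ stays bounded. These are asymptotic statements, and the thresholds in Section 3.1 have not been tuned for moderate samples.

## Appendix A: Auxiliary results

For symmetric $S$, put $\mathcal L_SX=SX+XS$. The first lemma uses the Sylvester equation method for polar factors (compare Li (1995)).

**Lemma 1.** *Let $M=S+N$, where $S$ is symmetric and $S\succeq\lambda I$, $\lambda>0$. Put $O=\operatorname{pol}(M)$ and $\Delta=O-I$. In each of our three norms, the norm of $\Delta$ is at most $2/\lambda$ times that of $N$. Moreover,*
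$$\|\Delta-\mathcal L_S^{-1}(N-N')\|\le\frac{4\|S\|_{\rm op}\|N\|_4^2}{\lambda^3},\qquad 0\le\langle O,M\rangle-\operatorname{tr}M\le\frac{2\sqrt d\,\|N\|_4^2}\lambda .$$

**Proof.** Write $M=OH$. Since $M'O=H$, we have $S\Delta+\Delta H=N-N'O$. Hence $\Delta=\int_0^\infty e^{-uS}(N-N'O)e^{-uH}du$, which gives the first claim. Substituting $H=S+\Delta'S+O'N$ yields
$$\mathcal L_S\Delta=N-N'-N'\Delta-\Delta O'N-\Delta\Delta'S .$$
Now use $\|XY\|\le\|X\|_4\|Y\|_4$ and $\|\mathcal L_S^{-1}X\|\le\|X\|/(2\lambda)$. Finally $\langle\Delta,S\rangle\le0$, so $0\le\langle\Delta,M\rangle\le\langle\Delta,N\rangle\le2\|N\|^2/\lambda$, and $\|N\|^2\le\sqrt d\,\|N\|_4^2$. ∎

Let $\bar X$ be the mean of $n$ i.i.d. centred $d\times d$ matrices with $EXX'\preceq vI$ and $EX'X\preceq vI$. Then
$$E\|\bar X\|_4^4\le n^{-3}E\|X\|^4+3dv^2/n^2. \tag{A.1}$$
Indeed, only terms with equal or paired indices survive in the expansion of the trace. Each pairing has expectation at most $dv^2$, because $\operatorname{tr}(X_1X_2'X_1X_2')\le\operatorname{tr}(X_1'X_1X_2'X_2)$.

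When $Q=I$, we use the notation of Section 2.2 with $\eta=\rho V$, and put
$$x=U'V,\qquad t=\|U-V\|,\qquad y=U-xV .$$
The variables $t,r,\xi,W$ are functions of $x$, which is independent of $V$. Given $(x,V)$, the vector $y/\|y\|$ is uniform on the unit sphere of $V^\perp$. Also, since $r\ge1-\rho$,
$$\|y\|^2=r^2(1-\xi^2),\qquad \|y\|\le t\le2r,\qquad r^2=(1-\rho)^2+\rho t^2. \tag{A.2}$$

**Lemma 2.** *Let $Q=I$ and $G=G_{12}$. There is an absolute constant $C$ such that, for all $\sigma,u>0$:*

(a) $E(r/\sqrt s)^{1/2}+E(t/\sqrt s)^{1/2}+E(t/\sqrt s)^{-1/2}\le C$;

(b) $|E(e^{\mathrm iG/\sigma}\mid U_1,V_1)|\le C(\sigma/t_1)^{1/2}$;

(c) $P(|G|>u\sqrt s)+P(|G|\le\sqrt s/u)\le Cu^{-1/2}$;

(d) $|E(e^{\mathrm iG/\sigma}\mid U_1,V_1)-e^{-t_1^2/(2\sigma^2)}Ee^{-t_2^2/(2\sigma^2)}|\le C(d^{-1}+\sigma^2+s^{1/4})$.

**Proof.** A coordinate $\omega_1$ of a uniform unit vector satisfies $E|\sqrt d\,\omega_1|^{-1/2}\le C$. We use this twice.

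(a) Let $r_-\le r_+$ be the two parts of the chord. Then
$$E(r^{1/2}\mid\text{chord})\le r_-^{1/2}+r_-r_+^{-1/2}\le2r_-^{1/2}.$$
Also $r_+^2\ge a+2\rho^2\xi^2\ge(b/2)\min(1,d\xi^2)$, so $r_-^2\le2s/\min(1,d\xi^2)$. With $t\le 2r$, this bounds the two positive moments. By (A.2) and Hölder's inequality,
$$Et^{-1/2}\le(Er^{-2})^{1/4}\{E(1-\xi^2)^{-1/3}\}^{3/4}\le Cs^{-1/4}.$$

(b) The vectors $e_i=U_i-V_i$ and $p_i=(U_i+V_i)/2$ are orthogonal, with lengths $t_i$ and $c_i=(1-t_i^2/4)^{1/2}$. We have $G=\sqrt d\,(p_1'e_2+e_1'p_2)$. Given $(U_1,V_1,t_2)$, it follows that
$$G\overset d=\sqrt d\,(c_1t_2O_{11}+t_1c_2O_{22}), \tag{A.3}$$
where $O$ is uniform on $O(d)$. For a uniform angle $\phi$, the standard Bessel function bound gives $|Ee^{\mathrm iu\cos\phi}|\le Cu^{-1/2}$.

If $d\ge3$, rotate rows 2 and 3 of $O$ through an independent uniform angle. This fixes $O_{11}$, and it bounds the quantity in (b) by
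$$C(\sigma/t_1)^{1/2}\,Ec_2^{-1/2}\,E|\sqrt d\,O_{22}|^{-1/2}.$$
Here $Ec_2^{-1/2}\le C$. Indeed $c_2^2=(1+x_2)/2$, the exit density is at most one on $\{x_2<0\}$, and under the uniform law $c_2^2\sim\mathrm{Beta}((d-1)/2,(d-1)/2)$.

If $d=2$, write $U_j=e^{\mathrm i\theta_j}V_j$. Given $(U_1,V_1,\theta_2)$, $G$ has the law of $\sqrt2\,|1-e^{\mathrm i(\theta_2-\theta_1)}|\cos\phi$. On the unit disc, $|1-z|^{-1/2}\le\sqrt2\operatorname{Re}(1-z)^{-1/2}$. The Poisson formula thus gives
$$E\big(|1-e^{\mathrm i(\theta_2-\theta_1)}|^{-1/2}\mid\theta_1\big)\le\sqrt2\,|1-\rho e^{-\mathrm i\theta_1}|^{-1/2}=\sqrt2\,r_1^{-1/2}\le2t_1^{-1/2}.$$

(c) By (A.3), $E(G^2\mid t_1,t_2)=v:=t_1^2+t_2^2-t_1^2t_2^2/2$. So (a) gives $E|G|^{1/2}\le Cs^{1/4}$, which bounds the first probability. For an independent standard normal $g$, (a) and (b) give
$$P(|G|\le\sigma)\le e^{1/2}Ee^{-G^2/(2\sigma^2)}=e^{1/2}Ee^{\mathrm igG/\sigma}\le C(\sigma/\sqrt s)^{1/2}.$$

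(d) A $2\times2$ block of $\sqrt d\,O$ is within $C/d$ in total variation of a matrix of independent standard normals (Diaconis, Eaton and Lauritzen (1992)). The characteristic function of (A.3) at $1/\sigma$ is therefore $e^{-v/(2\sigma^2)}+O(1/d)$. If $t_2\le1$, replacing $v$ by $t_1^2+t_2^2$ costs at most
$$\frac{t_1^2t_2^2}{4\sigma^2}\,e^{-(t_1^2+t_2^2)/(4\sigma^2)}\le\sigma^2 .$$
Finally, $P(t_2>1)\le Cs^{1/4}$ by (a). ∎

The next lemma is a van Trees inequality on a group, of the kind studied by Jupp (2010) and Wahl (2021).

**Lemma 3.** *Let $p_Q$, $Q\in O(d)$, be positive densities on a compact manifold, jointly smooth in $Q$ and the observation. Suppose that the information along $Qe^{\theta A}$ is at most $\operatorname{tr}(ASA')$ for all $Q$ and all $A\in\mathfrak{so}(d)$. Let the symmetric matrix $S$ have eigenvalues $\lambda_k\ge\lambda>0$, and put $B=\sum_{k<l}2/(\lambda_k+\lambda_l)$. If $Q$ is uniform on $O(d)$, every estimator $T$ satisfies*
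$$E\|T-Q\|^2\ge B\{1+\sqrt{d/(2\lambda)}\}^{-2}.$$

**Proof.** We may assume that the risk is finite. Let $q_k$ be orthonormal eigenvectors of $S$. Put $A_{kl}=(q_kq_l'-q_lq_k')/\sqrt2$ and $c_{kl}=2/(\lambda_k+\lambda_l)$. The score $\psi_{kl}$ in the direction $A_{kl}$ satisfies $E\psi_{kl}^2\le1/c_{kl}$.

By invariance of Haar measure, the integral of $\langle T,Qe^{\theta A}A\rangle p_{Qe^{\theta A}}$ over $Q$ and the observation does not depend on $\theta$. Differentiate at zero with $A=A_{kl}$. Since $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=-1$, we obtain
$$1=E\langle T-Q,\,Q(\psi_{kl}A_{kl}+A_{kl}^2)\rangle .$$
Multiply by $c_{kl}$ and sum over $k<l$. The $A_{kl}$ are orthonormal, so $E\|\sum c_{kl}\psi_{kl}A_{kl}\|^2\le B$. The matrix $-\sum c_{kl}A_{kl}^2$ has trace $B$ and eigenvalues in $[0,d/(2\lambda)]$, so its squared norm is at most $Bd/(2\lambda)$. The Cauchy–Schwarz inequality completes the proof. ∎

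**Lemma 4.** *Let $d\to\infty$ and $n/d\to\alpha>1$. For each $n$, let $h_1,\dots,h_n$ be i.i.d., nonnegative and independent of the $V_i$, with $Eh_1\to1$ and $Eh_1^2\le C$. If $\alpha<\infty$, assume that $h_1\to W_\beta$ in law. Then the empirical spectral law of $(d/n)\sum h_iV_iV_i'$ converges weakly to $\mu$, in probability.*

**Proof.** If $\alpha=\infty$, the expected squared distance of this matrix from $(Eh_1)I$ is at most $Cd^2/n=o(d)$.

Let $\alpha<\infty$. If the coefficients $dh_i/n$ are replaced by i.i.d. copies $\tau_i$ of $W_\beta/\alpha$, the assertion, with the limit (3.1), is the theorem of Marchenko and Pastur (1967). We can couple the coefficients so that $E|dh_i/n-\tau_i|\to0$. The Wasserstein distance between two spectral laws is at most $1/d$ times the trace norm of the difference of the matrices. Here it is at most $d^{-1}\sum|dh_i/n-\tau_i|$, which tends to zero in mean. ∎

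## Appendix B: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The first bound is Lemma 3 with $S=(n\rho^2/s)I$. For the second, let $\Pi$ be the projection onto the span of the $V_i$. The matrices $Q$ and $Q(2\Pi-I)$ have the same likelihood. Under the uniform prior, $Q(I-\Pi)$ therefore has posterior mean zero. The Bayes risk is thus at least $E\|Q(I-\Pi)\|^2\ge d-n$. ∎

**Proof of Theorem 2.** Positive constants $c,C$ may depend on $\alpha$. Put $\delta=ds/(n\rho^2)$, so that $\delta\to0$.

*Part 1: the lower bound.* If $\alpha=\infty$, Theorem 1 gives $\liminf R^*/R_0\ge1$. Let $\alpha<\infty$. Then $s\to0$ and $\rho\to1$.

We use the analogue of the gamma mixture representation of Student's distribution. Reveal to the statistician the variables $Y_i=\chi_i/\|U_i-\rho QV_i\|^2$, where the $\chi_i$ are $\chi_d^2$ variables, independent of each other and of the data. This cannot increase the Bayes risk. The law of $(V_i,Y_i)$ does not depend on $Q$.

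Given $V_i$, the density of $(U_i,Y_i)$ at $(u,z)$ is proportional to $z^{d/2-1}\exp(-z\|u-\rho QV_i\|^2/2)$. Given $(V_i,Y_i)$, the density of $U_i$ is thus proportional to $\exp(\rho Y_iu'QV_i)$, and its mean is $m_iQV_i$ with $m_i\le1$. Differentiating twice shows that the conditional information in the direction $A$ is $\rho Y_im_i\|AV_i\|^2\le Y_i\|AV_i\|^2$.

Since $Y_i=\chi_iW_i/s$, Lemma 3 applies conditionally, for any $\varepsilon>0$, with
$$S=\frac ns\Big(\frac dn\sum_i\frac{\chi_i}dW_iV_iV_i'+\varepsilon I\Big).$$
Here $d/\lambda\le ds/(n\varepsilon)\to0$. Lemma 4 and bounded convergence give
$$\liminf R^*/R_0\ge\iint\frac2{x+y+2\varepsilon}\,\mu(dx)\,\mu(dy).$$
Letting $\varepsilon\to0$ yields $\liminf R^*/R_0\ge\Gamma$.

*Part 2: the linear terms.* The estimator is equivariant under orthogonal transformations of either sample, so we take $Q=I$. Passing to subsequences, we may assume that $d$ is always *small*, meaning $(\log d)^2\le L$, or always *large*. In the first case $d=n^{o(1)}$ and $\Gamma=1$. In the second, $d$ eventually exceeds every power of $L$. We write "w.o.p." for "with probability at least $1-e^{-cL^2}$, for large $n$".

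We shall define $Z\in\mathfrak{so}(d)$ and $\zeta\in\mathbb R$ such that
$$E\|Z\|^2\sim\Gamma R_0,\qquad \rho\|Z\|+|\zeta|\le n^C\sqrt s, \tag{B.1}$$
and then prove the expansion
$$E\|\hat Q-I-Z\|^2=o(R_0),\qquad d\,E(\hat\rho-\rho-\zeta)^2=o(\rho^2R_0). \tag{B.2}$$

Let $d$ be small. By (2.4), the information operator $\mathcal I$ of the enlarged model $U|V\sim\mathrm{Exit}_d(BV)$ at $B=\rho I$ satisfies
$$\langle X,\mathcal IX\rangle=\|X\|^2/s+(I_\rho-d/s)E(V'XV)^2 .$$
Hence $\mathcal I\succeq1/s$, $\mathcal IX=X/s$ on $\mathfrak{so}(d)$, and $\mathcal II=(I_\rho/d)I$. Put
$$\bar X=\mathcal I^{-1}\nabla\ell(\rho I),\qquad Z=(\bar X-\bar X')/(2\rho),\qquad \zeta=\operatorname{tr}\bar X/d .$$
The matrix $\bar X$ is the mean of i.i.d. centred matrices with covariance $\mathcal I^{-1}$ and norm at most $Csd/a\le Cd^{3/2}\sqrt s$. Thus $Z$ has covariance $s/(n\rho^2)$ times the identity, $E\zeta^2=1/(nI_\rho)$, and $Z$ and $\zeta$ are uncorrelated. This gives (B.1).

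For a function $h$ of $x$, write $h_i=h(x_i)$ and
$$S_h=\frac dn\sum_ih_iV_iV_i',\qquad N_h=\frac dn\sum_ih_iy_iV_i',\qquad K_h=N_h-N_h' .$$
Expanding the squares and using $n\ge d$ gives
$$E\|S_h\|^2\le2d\,Eh^2,\qquad E\|N_h\|^2=(d^2/n)E(h^2\|y\|^2). \tag{B.3}$$

Now let $d$ be large. Choose $\gamma\in(0,1)$ with $(1-\gamma)\alpha>1$. By Lemma 2(a), the bound on $EW$ and Hoeffding's inequality, there is a constant $C_0$ such that $\mathcal J=\{i:C_0^{-1}\le W_i\le C_0\}$ has at least $(1-\gamma)n$ elements w.o.p. This set is independent of the $V_i$.

The singular values of a $p\times d$ standard Gaussian matrix, $p\ge d$, lie in $[\sqrt p-\sqrt d-u,\sqrt p+\sqrt d+u]$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Represent uniform vectors as normalized Gaussian vectors, whose squared lengths all lie in $[d/2,2d]$ w.o.p. It follows that the event
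$$\mathcal D=\Big\{\frac dn\sum_{i\in\mathcal J}V_iV_i'\succeq cI,\quad\|S_1\|_{\rm op}\le C,\quad\max_i\xi_i^2\le L^2/d\Big\}$$
holds w.o.p. The bound on $S_1$ also holds w.o.p. with the uniform vectors $y_i/\|y_i\|$ in place of the $V_i$. On $\mathcal D$ we have $S_W\succeq cI$. Put
$$Z=\rho^{-1}\mathcal L_{S_W}^{-1}K_W\,1_{\mathcal D},\qquad \zeta=0 .$$

Let $\mathcal F$ be generated by the $(x_i,V_i)$, so that $\mathcal D\in\mathcal F$. Given $\mathcal F$, the matrix $K_W$ is centred. By (A.2), for $A\in\mathfrak{so}(d)$,
$$\operatorname{Var}(\langle K_W,A\rangle\mid\mathcal F)=\frac{4d^2s}{n^2(d-1)}\sum_iW_i(1-\xi_i^2)\|AV_i\|^2 .$$
Uniformly in $A$ and on $\mathcal D$, this is $\{1+o(1)\}(2s/n)\langle A,\mathcal L_{S_W}A\rangle$. Hence, as quadratic forms on $\mathfrak{so}(d)$,
$$\operatorname{Cov}(Z\mid\mathcal F)=\{1+o(1)\}\frac s{n\rho^2}\,2\mathcal L_{S_W}^{-1}\qquad\text{on }\mathcal D. \tag{B.4}$$
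The eigenvalues of $2\mathcal L_{S_W}^{-1}$ are $2/(\lambda_k+\lambda_l)$, $k<l$, where the $\lambda_k$ are those of $S_W$. They are bounded on $\mathcal D$. By Lemma 4, $\mu$ is supported in $[c,\infty)$, and the average of these eigenvalues tends to $\Gamma<\infty$ in probability. Together with $W\|y\|\le\sqrt{sW}\le\sqrt{s(d+4)}$, this gives (B.1).

*Part 3: the scale.* Let $p=\lfloor n/2\rfloor$. Lemma 2(c) and a union bound give, for large $u$,
$$P(\hat\sigma>u\sqrt s)\le2^p(Cu^{-1/2})^{p/10}.$$
In particular, $E\hat\sigma^4\le Cs^2$ for large $n$. Hoeffding's inequality then shows that, for a suitable $C_1$, $\hat\sigma$ belongs w.o.p. to the nonrandom set
$$\mathcal S=\{\sigma\in2^{\mathbb Z}:\ \sigma\le C_1\sqrt s,\ P(|G|\le\sigma/2)\ge4/5\}.$$
By Lemma 2(c), each $\sigma\in\mathcal S$ satisfies $\sigma\ge c\sqrt s$, so $\mathcal S$ has bounded size. Each also satisfies $E\cos(G/\sigma)\ge\frac45\cos\frac12-\frac15>\frac12$.

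In Parts 4–6 we run Steps 2–4 with an arbitrary nonrandom sequence $\sigma\in\mathcal S$ in place of $\hat\sigma$. We may assume that $\sigma\le L^{-10}$ always or never. We prove (B.2) for $(\rho^*,Q^*)$, with the expectations restricted to an event which holds w.o.p. Summing over $\mathcal S$ then gives the same statement for $\hat\sigma$.

*Part 4: the weights.* Let $\sigma\le L^{-10}$, with $d$ either small or large. Then $1-\rho\le\sqrt s\le C\sigma$. Put
$$\varphi(t_1)=E\{\cos(G/\sigma)\mid U_1,V_1\},\qquad z(t)=\varphi(t)/(E\varphi)^{1/2},\qquad w=f(z(t)).$$
Apply Hoeffding's inequality to $\hat\varphi_i$ given $(U_i,V_i)$, and to the mean of the $\varphi(t_i)$. W.o.p., every argument of $f$ in Step 2 is within $CL/\sqrt n$ of $z(t_i)$. If $w_i+\hat w_i>0$, then $z(t_i)\ge1/(2L)$, and Lemma 2(b) bounds $t_i$. Hence w.o.p., for all $i$,
$$|\hat w_i-w_i|\le CL^3/\sqrt n,\qquad w_i,\hat w_i\le2L,\qquad w_i=\hat w_i=0\ \text{ if }t_i>CL^2\sigma. \tag{B.5}$$
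The last two assertions hold for $w_i$ without exception.

Put $\kappa=s/(2\sigma^2)\in[c,C]$ and $h=\kappa w$. Then $\tilde Q=\operatorname{pol}(S+N)$, where
$$S=\frac{\kappa d}n\sum_i\hat w_ix_iV_iV_i',\qquad N=\frac{\kappa d}n\sum_i\hat w_iy_iV_i' .$$
We have $\|S_1\|_{\rm op}\le C$ w.o.p. for small $d$ also, by Hoeffding's inequality. Since $x_i=1-t_i^2/2$, (B.5) gives
$$\|S-\rho S_h\|_{\rm op}\le C(L^3/\sqrt n+L^5\sigma^2+L\sigma)=o(1). \tag{B.6}$$

Next we bound $\tilde\rho$. The function $u\mapsto P_k(u'V)$ extends to a homogeneous harmonic polynomial of degree $k$, so the Poisson formula gives $EP_k(x)=\rho^k$. Here $\rho^k\ge c$, because $k(1-\rho)\le C$.

By the addition theorem, $P_k(u'v)=\Phi(u)'\Phi(v)$ for certain unit vectors $\Phi(u)$. On $[-1,1]$, the derivative of $P_k$ is at most its value $D_k=k(k+d-2)/(d-1)$ at one. So $\|\Phi(u)-\Phi(v)\|^2=2\{1-P_k(u'v)\}\le D_k\|u-v\|^2$. It follows that
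$$|P_k(U_i'\tilde QV_i)-P_k(x_i)|\le Ck(\sigma+1/d)^{1/2}\|(\tilde Q-I)V_i\| .$$
By the bound on $S_1$ and Hoeffding's inequality, the average in Step 3 is w.o.p. within $Ck\epsilon$ of $\rho^k$, where
$$\epsilon=(\sigma+1/d)^{1/2}\|\tilde Q-I\|/\sqrt d+L\sigma/\sqrt n .$$
The mean value theorem now gives
$$|\tilde\rho-\rho|\le C\epsilon,\qquad\text{provided that }\epsilon=o(\sigma). \tag{B.7}$$

*Part 5: the expansion for small $d$.* We first show that w.o.p.
$$\|\tilde\rho\tilde Q-\rho I\|\le n^{-1/2+o(1)}a. \tag{B.8}$$

If $\sigma>L^{-10}$, then $a\ge s\ge cL^{-20}$. In this case $\tilde\rho\tilde Q$ is a nearest point to (1.1) among nonnegative multiples of orthogonal matrices. Its error is at most twice that of (1.1), and Hoeffding's inequality gives (B.8).

If $\sigma\le L^{-10}$, then $Ez(t)\ge2^{-1/2}$ and $z\le2^{1/2}$. Hence $Ew\ge P\{z(t)\ge1/2\}\ge1/5$. By (B.5), (B.6) and Hoeffding's inequality, w.o.p. $S\succeq cI$ and $\|N\|\le n^{-1/2+o(1)}\sigma$. Lemma 1 and (B.7) give (B.8), because $\sigma\le C\sqrt d\,a$ by (2.1).

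On the ball $\|B-\rho I\|\le a/4$, both $1-\|BV_i\|$ and $\|U_i-BV_i\|$ are at least $a/4$. There, the derivatives of order $j\le3$ of each summand of $\ell$ have norm at most $Cd/a^j$. Hoeffding's inequality gives, w.o.p.,
$$\|\nabla\ell(\rho I)\|\le n^{-1/2+o(1)}/a,\qquad \|\nabla^2\ell(\rho I)+\mathcal I\|_{\rm op}\le n^{-1/2+o(1)}/a^2 .$$
By (B.8), the second bound also holds for $\mathcal H=\nabla^2\ell(\tilde\rho\tilde Q)$. Since $\mathcal I\succeq1/(da^2)$, the Newton step is defined. Taylor's formula yields
$$B^*-\rho I=-\mathcal H^{-1}\{\nabla\ell(\rho I)+O(n^{-1+o(1)}/a)\}=\bar X+O(n^{-1+o(1)}\sqrt s).$$

By (A.1) with $v=ds$, we have $E\|\bar X\|_4^4\le Cd^3s^2/n^2$. Apply Lemma 1 to $B^*$ with $S=\rho I$. Its two remainders contribute $O(\delta R_0)$ and $O(\delta\rho^2R_0)$ to the two expectations in (B.2). The error term in the last display is also negligible. This proves the expansion for small $d$.

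*Part 6: the expansion for large $d$.* Here $(\rho^*,Q^*)=(\tilde\rho,\tilde Q)$. We write $\tilde Q=\operatorname{pol}(S+N)$ and verify the following for a suitable function $h$. The first, third and fourth statements refer to an event which holds w.o.p.
$$\begin{aligned}
&S\succeq c\rho I,\qquad \|S-\rho S_h\|_{\rm op}=o(\rho), &&\text{(B.9)}\\
&E\{(h-W)^2(1+\|y\|^2/s)\}\to0, &&\text{(B.10)}\\
&E\|N-N_h\|^2=o(\rho^2R_0), &&\text{(B.11)}\\
&E\|\tilde Q-I-\mathcal L_S^{-1}(N-N')\|^2=o(R_0). &&\text{(B.12)}
\end{aligned}$$

These imply the first half of (B.2). Indeed, on $\mathcal D$,
$$\mathcal L_S^{-1}(N-N')-Z=\mathcal L_S^{-1}\{N-N'-K_W-\mathcal L_{S-\rho S_W}Z\},$$
and $\mathcal L_S^{-1}$ has norm at most $C/\rho$. By (B.3), (B.10) and (B.11), $E\|N-N'-K_W\|^2=o(\rho^2R_0)$. Next, (B.9) gives
$$\|\mathcal L_{S-\rho S_W}Z\|\le o(\rho)\|Z\|+2\rho\|S_{h-W}Z\| .$$
For any matrix $D$, the sum of $\|DA\|^2$ over an orthonormal basis of $\mathfrak{so}(d)$ is $(d-1)\|D\|^2/2$. Since $S_{h-W}$ is $\mathcal F$-measurable, (B.4), (B.3) and (B.10) yield
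$$E\|S_{h-W}Z\|^2\le\frac{Cds}{n\rho^2}E\|S_{h-W}\|^2=o(R_0).$$

*Case $\sigma>L^{-10}$.* Then $da\to\infty$ and $a/s\to1$. Let $S=\rho S_1$, $N=(d/n)\sum(U_i-\rho V_i)V_i'$ and $h=1$. Statement (B.9) holds on $\mathcal D$. In this case $N-N'=K_1$ exactly, and this identity takes the place of (B.11), which was used only to compare $N-N'$ with $K_h$. The left side of (B.10) is at most
$$E\{(1-W)^2(1+W^{-1})\}=EW^2-EW-1+a/s\to0 .$$
By (2.2) and (A.1) with $v=da$, we have $E\|N\|_4^4\le Cd^3s^2/n^2$. Lemma 1 gives (B.12), with the bound $O(\delta R_0)$.

Finally, $\tilde\rho=\langle\tilde Q,S+N\rangle/d$, while $\operatorname{tr}(S+N)/d$ is the mean of the $x_i$. By (2.2), this mean has expectation $\rho$ and variance $a/(nd)$. Lemma 1 gives $dE(\tilde\rho-\rho)^2\le2a/n+C\delta\rho^2R_0=o(\rho^2R_0)$.

*Case $\sigma\le L^{-10}$.* Take $S$, $N$ and $h$ from Part 4. Lemma 2(d) and $E\varphi\ge1/2$ give
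$$z(t)=e^{-t^2/(2\sigma^2)}+O(L^{-5})$$
uniformly in $t$. Put $h^\circ=\kappa f(e^{-t^2/(2\sigma^2)})$. Then $|h-h^\circ|\le CL^{-3}$, and both functions vanish for $t>CL^2\sigma$. Hence $(h-h^\circ)^2(1+\|y\|^2/s)\le CL^{-2}$. For $i\in\mathcal J$ we have $t_i\le C\sigma$, so $h_i\ge c$. With (B.6), this proves (B.9).

By Lemma 2(a), $t^2/s$ is tight in $(0,\infty)$. Therefore $h^\circ=s/t^2$ with probability tending to one. Also $(1-\rho)^2/s\le b\to0$, so $r^2/t^2\to1$ in probability by (A.2). Thus $(h^\circ-W)^2(1+\|y\|^2/s)\to0$ in probability. Since $h^\circ\le s/t^2\le W/(1-\xi^2)$, this variable is at most $(W^2+W)/(1-\xi^2)^2$, whose second moment is bounded for large $d$. This proves (B.10).

Let $H$ be the Gram matrix of the $n$ matrices $y_iV_i'/\|y_i\|$. Since $|H_{ij}|\le|V_i'V_j|$,
$$E\|H\|_{\rm op}\le(n+n^2/d)^{1/2}\le n\sqrt{2/d}.$$
By (B.5),
$$\|N-N_h\|^2\le\frac{Cd^2}{n^2}\|H\|_{\rm op}\sum_i(\hat w_i-w_i)^2\|y_i\|^2\le\frac{Cd^2L^{10}s}{n^2}\|H\|_{\rm op}.$$
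As $L^{10}/\sqrt d\to0$, this proves (B.11). No independence between the estimated weights and the errors is needed here.

By (B.3), (B.10) and (B.11), $E\|N\|^2\le CR_0$. The operator norm bounds in Part 2 give
$$\|S\|_{\rm op}\le CL,\qquad \|N\|_{\rm op}\le C\max_i\hat w_i\|y_i\|\le CL^3\sigma .$$
Since $\|N\|_4^2\le\|N\|_{\rm op}\|N\|$, the first remainder in Lemma 1 is at most $CL^4\sigma\|N\|=o(\|N\|)$. This proves (B.12).

Lemma 1 also gives $E\|\tilde Q-I\|^2\le CR_0$ and $\|\tilde Q-I\|_{\rm op}\le CL^3\sigma$. The latter shows that $\epsilon=o(\sigma)$. By (B.7),
$$dE(\tilde\rho-\rho)^2\le C(\sigma+1/d)R_0+CdL^2s/n=o(\rho^2R_0).$$

*Part 7: the safeguard.* We have proved (B.2) for $(\rho^*,Q^*)$ on an event $\mathcal E$ which holds w.o.p. On $\mathcal E$, the bounds above also give $\hat\sigma\ge c\sqrt s$, $\rho^*\in[0,1]$ and
$$\|Q^*-I\|+(1-\rho^*)\le n^C\sqrt s. \tag{B.13}$$
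When $\hat\sigma>L^{-10}$, (B.13) is immediate because $s\ge cL^{-20}$.

We claim that $E\|\check Q-I\|^4\le n^Cs^2$. Let $t^*$ be the ninth largest of the $t_i$. The identity
$$G_{ij}/\sqrt d=e_i'V_j+U_i'e_j$$
gives $|G_{ij}|\le\sqrt d\,(t_i+t_j)$. Consider the eight deleted pairs and any remaining pair. One of these nine disjoint pairs avoids the indices of the eight largest $t_i$. By the greedy choice, $|G_{ij}|\le2\sqrt d\,t^*$ for all remaining $i,j$. The same identity now gives $|e_i'V_j|\le3t^*$ for every remaining $i$ and at least $n-24$ indices $j$.

Let $\Lambda$ be the minimum, over all sets of $n-24$ indices, of the least eigenvalue of $\sum V_jV_j'$. Then $t_i\le3t^*\sqrt{n/\Lambda}$ for each remaining $i$. Lemma 1, applied to $\sum V_iV_i'+\sum e_iV_i'$, gives
$$\|\check Q-I\|\le6t^*(n/\Lambda)^{3/2}.$$
By Lemma 2(a), $P(t^*>u\sqrt s)\le(Cnu^{-1/2})^9$, so $E(t^*)^4\le n^Cs^2$.

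To bound $\Lambda$, write $V_j=g_j/\|g_j\|$ with standard Gaussian $g_j$. For each of the at most $n^{24}$ index sets,
$$\operatorname{tr}\Big(\sum V_jV_j'\Big)^{-1}\le\max_j\|g_j\|^2\,\operatorname{tr}\Big(\sum g_jg_j'\Big)^{-1}.$$
The diagonal entries of the last inverse are reciprocals of $\chi^2_{n-23-d}$ variables, and $n-d\to\infty$. Hence $E\Lambda^{-6}\le n^C$. Since $t^*$ and $\Lambda$ are independent, the claim follows.

By (B.13), Step 5 does not alter $\rho^*$ on $\mathcal E$. It alters $Q^*$ there only if $\|\check Q-I\|>c\sqrt s\exp(L^{3/2})$, and then by at most $2\|\check Q-I\|$. By the claim, the mean square of this change is at most $n^Cs\exp(-2L^{3/2})=o(s/n)$.

On the complement of $\mathcal E$, use
$$\|\hat Q-I\|\le\tau+\|\check Q-I\|,\qquad |\hat\rho-\rho|\le\tau+\sqrt s .$$
By the Cauchy–Schwarz inequality, the fourth moment bounds and (B.1), this event contributes at most $n^C\exp(2L^{3/2}-cL^2)$ times $R_0$ and $\rho^2R_0$, respectively, to the two expectations in (B.2). This factor tends to zero, and (B.2) is proved.

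*Part 8: conclusion.* Assertion (i) follows from Part 1, (B.1) and (B.2), since the risk of $\hat Q$ does not depend on $Q$.

For (ii), put $\Delta=\hat Q-I$. Then
$$\|\hat\rho\hat Q-\rho I\|^2=\rho^2\|\Delta\|^2+d(\hat\rho-\rho)^2+\rho(\hat\rho-\rho)\|\Delta\|^2 .$$
By (B.2), $dE(\hat\rho-\rho)^2=d/(nI_\rho)+o(\rho^2R_0)$. For large $d$ this uses $d/(nI_\rho)\le s/n=o(\rho^2R_0)$. Moreover, $\|\Delta\|^2=-2\operatorname{tr}(\Delta-Z)\le2\sqrt d\,\|\Delta-Z\|$. By the Cauchy–Schwarz inequality, the last term in the display has mean $o(\rho^2R_0)$.

For (iii), note that the law of $\Delta-Z$ is invariant under conjugation by $O(d)$, which acts irreducibly on $\mathfrak{so}(d)$. Its second moment is thus the same in every unit direction $A\in\mathfrak{so}(d)$, and
$$E\langle\Delta-Z,A\rangle^2\le\frac{2E\|\Delta-Z\|^2}{d(d-1)}=o\Big(\frac s{n\rho^2}\Big).$$
It remains to consider $\langle Z,A\rangle$. For small $d$, the summands of $\langle Z,A\rangle$ and $\zeta$ are at most $n^{o(1)}$ times their standard deviations. Lyapunov's theorem and (B.2) give (iii) and (iv).

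For large $d$, conditionally on $\mathcal F$, $\langle Z,A\rangle$ is a linear combination of independent variables, each distributed as $\sqrt{d-1}$ times a coordinate of a uniform point on $S^{d-2}$. These can be coupled with independent standard normals with mean square error $o(1)$. By (B.4), it suffices to show that $\langle A,2\mathcal L_{S_W}^{-1}A\rangle\to\Gamma$ in probability.

The law of this quantity is unchanged if $A$ is replaced by $OAO'$, where $O$ is an independent uniform element of $SO(d)$. On $\mathcal D$, the result is a $C$-Lipschitz function of $O$. Such a function has variance $O(1/d)$, by concentration of Haar measure on $SO(d)$ (Meckes (2019), Theorem 5.17). Since $SO(d)$ acts irreducibly on $\mathfrak{so}(d)$ for $d\ge5$, its mean over $O$ is the average eigenvalue of $2\mathcal L_{S_W}^{-1}$. This average tends to $\Gamma$ by Part 2. ∎

## References

Agranovsky, M., Khavinson, D. and Shapiro, H.S. (2010). Malmheden's theorem revisited. *Expo. Math.* **28** 337–350.

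Chang, T. (1986). Spherical regression. *Ann. Statist.* **14** 907–924.

Chang, T. and Ko, D. (1995). M-estimates of rigid body motion on the sphere and in Euclidean space. *Ann. Statist.* **23** 1823–1847.

Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **I** 317–366. North-Holland.

Diaconis, P., Eaton, M.L. and Lauritzen, S.L. (1992). Finite de Finetti theorems in linear models and multivariate analysis. *Scand. J. Statist.* **19** 289–315.

Dicker, L.H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22** 1–37.

Gao, C. and Zhang, A.Y. (2021). Optimal orthogonal group synchronization and rotation group synchronization. arXiv:2109.13491.

Golzy, M. and Markatou, M. (2020). Poisson kernel-based clustering on the sphere: convergence properties, identifiability, and a method of sampling. *J. Comput. Graph. Statist.* **29** 758–770.

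Jupp, P.E. (2010). A van Trees inequality for estimators on manifolds. *J. Multivariate Anal.* **101** 1814–1825.

Kato, S. (2009). A distribution for a pair of unit vectors generated by Brownian motion. *Bernoulli* **15** 898–921.

Li, R.-C. (1995). New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.* **16** 327–332.

Marchenko, V.A. and Pastur, L.A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

McCullagh, P. (1989). Some statistical properties of a family of continuous univariate distributions. *J. Amer. Statist. Assoc.* **84** 125–129.

Meckes, E.S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press.

Niu, X., Schramm, T. and Xu, J. (2026). High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.

Press, S.J. (1972). Estimation in univariate and multivariate stable distributions. *J. Amer. Statist. Assoc.* **67** 842–846.

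Rivest, L.-P. (1989). Spherical regression for concentrated Fisher–von Mises distributions. *Ann. Statist.* **17** 307–317.

Shi, X., Li, X. and Cai, T. (2021). Spherical regression under mismatch corruption with application to automated knowledge translation. *J. Amer. Statist. Assoc.* **116** 1953–1964.

Tsagris, M., Papastamoulis, P. and Kato, S. (2024). Directional data analysis using the spherical Cauchy and the Poisson kernel-based distribution. arXiv:2409.03292.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.
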